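# An Approximation Scheme for Fixed-Rank Collaborative Local Ranking under All Positional Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that ranks candidate sets is judged by the position of the item that the user chooses. We show that all monotone metrics of this kind can be optimized at once. For every fixed rank $r$ and accuracy $\epsilon$, our algorithm runs in polynomial time on $\tilde O(m+n^{O(r+1/\epsilon)})$ i.i.d. choices made by $m$ users among $n$ items. It returns one local ranker that, in every such metric, is within $\epsilon$ of the best rank-$r$ score matrix. The distribution and the sizes of the candidate sets are arbitrary, and no margin is needed. Assuming that noisy XOR is hard, we prove that the exponent must grow linearly in $1/\epsilon$. Under the same assumption, we determine the sample exponent of each nonconstant metric for one user and candidate sets of a fixed size.

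## 1 Introduction

A diner who opens a recommendation application sees a ranking of nearby restaurants and picks one. The system has done well if that restaurant was near the top. Kapicioglu et al. [16] formalized this task as Collaborative Local Ranking (CLR). They bounded the generalization error of low-rank score matrices under a local version of AUC, trained with a hinge surrogate, and reported recall@$k$ as well. Their counting argument extends to any metric that depends on the position of the chosen item, so $\tilde O(r(m+n)/\epsilon^2)$ samples suffice when computation is free. It does not say whether an efficient algorithm can compete with the best matrix in any of these metrics.

Later guarantees for efficient collaborative ranking concern a convex surrogate [20] or assume a logit choice model [19]. Without such restrictions, the question is difficult even for one user. Hazan et al. [11] solved it for candidate sets of size two. Polynomial regression [14] needs a degree that grows with the size $b$ of the candidate sets. For top-1 error, Emamjomeh-Zadeh et al. [7] obtained an approximation ratio of $O(\log b)$, in an online model more demanding than ours. Building on Kanade and Steinke [15], they also showed that an efficient no-regret algorithm would learn DNF formulas.

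We give an approximation scheme whose exponent does not depend on the size of the candidate sets. At fixed rank and accuracy, it needs polylogarithmically many choices per user on average, plus a number of choices that is polynomial in $n$ and independent of $m$. Its output competes with a possibly different matrix for each metric.

The output orders each candidate set separately, in keeping with the view of [16] that local rankings are the real goal. This freedom matters. If a global ranking is required, beating a random order is Unique-Games hard even for one user, pairs, and almost noiseless data [10].

Our algorithm fits choice probabilities until certain tests cannot separate real choices from simulated ones. This template comes from multicalibration and outcome indistinguishability [12, 9]. Applied directly, it would need tests that rank an entire candidate set, and finding those is as difficult as the original problem. We overcome this in two steps. First, we show that it suffices to compare the chosen item with $O(1/\epsilon)$ items drawn from a level set of the current probabilities. Second, we find such tests across users by guessing a compressed description of each user and then solving a rank-one problem.

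Section 2 defines the problem. Section 3 bounds the excess loss by the correlation of a test, and Section 4 constructs the polynomials that this bound requires. Section 5 gives the algorithms and our main result, Theorem 3. Section 6 proves conditional lower bounds, which also single out the local AUC loss of [16] among all metrics. Section 7 concludes.

## 2 Problem Formulation

Let $[m]$ be the users and $[n]$ the items, with $n\ge2$. A sample $(u,C,i)$ consists of a user $u$, a candidate set $C\subseteq[n]$, and a chosen item $i\in C$. Samples are drawn independently from an arbitrary distribution $\mathcal D$.

A *local ranker* $h$ maps $(u,C)$ to an ordering of $C$. Let $\mathrm{pos}_h(u,C,i)$ be the position of $i$ in that ordering, where position 1 is best. A real matrix $M\in\mathbb R^{m\times n}$ defines the ranker that sorts by decreasing $M_{u,i}$ and breaks ties by index. An efficient learner must return a ranker that can be evaluated in polynomial time.

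A *positional loss* is a function $\ell(x,b)\in[0,1]$, defined for $1\le x\le b\le n$ and nondecreasing in $x$. We write
$$L_\ell(h)=\mathop{\mathbb E}_{(u,C,i)\sim\mathcal D}\ \ell\big(\mathrm{pos}_h(u,C,i),|C|\big).$$
With $[\![\cdot]\!]$ denoting an indicator, the usual metrics correspond to these losses.

| Metric | Loss |
|---|---|
| Local AUC | $(x-1)/(b-1)$, and $0$ if $b=1$ |
| Recall@$k$ (top-1 if $k=1$) | $[\![x>k]\!]$ |
| Reciprocal rank | $1-1/x$ |
| NDCG | $1-1/\log_2(1+x)$ |

We use the standard Rademacher bound [5]. Let $\mathcal W$ be a class of $[-1,1]$-valued functions that is closed under negation, and let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. Suppose that $\mathbb E\sup_{W\in\mathcal W}\sum_e\sigma_eW(z_e)\le\mathcal R$ for all $z_1,\dots,z_d$. Then, with probability at least $1/2$, all empirical means over $d$ i.i.d. points are within $2\mathcal R/d+O(d^{-1/2})$ of their expectations. Multiplying the class by a fixed $[-1,1]$-valued function does not increase $\mathcal R$.

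## 3 A Bound on the Excess Loss

A *forecaster* $q$ assigns positive probabilities $q(i\mid u,C)$ to the items of every candidate set. Its ranker $h_q$ sorts by decreasing probability and breaks ties by index. In this section we show that if $h_q$ is much worse than some matrix, then a test involving few items refutes $q$.

Fix an integer $D\ge1$. The following experiment produces a *record* $\omega$ and a label $y$.

1. Draw $(u,C,i)\sim\mathcal D$ and a uniform sign $y$. If $y=-1$, redraw $i$ from $q(\cdot\mid u,C)$.
2. Let $b=|C|$, let $q_1\ge\dots\ge q_b$ be the sorted probabilities, and put $q_{b+1}=0$. Let $x$ be the position of $i$ under $h_q$.
3. Draw $B\in\{x,\dots,b\}$ with probability $(q_B-q_{B+1})/q_x$. Let $S_B$ be the first $B$ items under $h_q$.
4. Draw $J_1,\dots,J_D$ independently and uniformly from $S_B$.

The record is $\omega=(u,\bar\omega)$, where $\bar\omega=(b,B,x,i,J_1,\dots,J_D)$ takes at most $n^{D+4}$ values. A *test* is a function $T(\omega)\in[-1,1]$, and its correlation is $\mathrm{corr}(T)=\mathbb E[yT(\omega)]$.

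**Definition 1 (Certificate).** Let $1\le\alpha\le2$ and $\beta\ge0$. An $(\alpha,\beta)$-certificate of degree $D$ for $\ell$ consists of a polynomial $P=P_{B,b}$ of degree at most $D$, for each size $b$ that occurs and each $B\le b$, such that
$$P(x)\le\ell(x,b)\quad\text{for } x\in[B],\qquad \frac1B\sum_{x=1}^B\big(\ell(x,b)-\alpha P(x)\big)\le\beta. \tag{1}$$

We first express a certificate through $D$ random comparisons, with weights that do not grow with $B$.

**Lemma 1.** *There is an integer $A$, depending only on $D$, with the following property. If an $(\alpha,\beta)$-certificate of degree $D$ exists, then there is one that satisfies*
$$P_{B,b}(x)=\mathbb E\,g_{B,b}(N),\qquad N\sim\mathrm{Bin}\big(D,(x-1)/B\big),$$
*for all $x\in[B]$, where $|g_{B,b}|\le A$.*

*Proof.* If $P$ has negative mean on $[B]$, replace it by $0$. Since $P\le1$ on $[B]$, we now have $\sum_x|P(x)|\le2B$. By interpolation, we may assume that $P$ has degree at most $D'=\min(D,B-1)$.

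Put $w=\lfloor B/(D'+1)\rfloor\ge B/(2D+2)$. The progressions $\{a,a+w,\dots,a+D'w\}$ for $a\in[w]$ are disjoint, so on one of them $\sum|P|\le4(D+1)$. In the variable $z=(x-1)/B$, its points lie in $[0,1]$ and are at least $1/(2D+2)$ apart. Lagrange interpolation therefore bounds the coefficients of $P$ in $z$ by a function of $D$. Finally, $z^j=\mathbb E\binom Nj/\binom Dj$ for $j\le D$. □

Let $N_M(\omega)$ be the number of indices $j$ for which $M$ places $J_j$ strictly ahead of $i$ for user $u$. Given a certificate as in Lemma 1, define the test
$$T_{\ell,M}(\omega)=\frac{\ell(x,b)-\alpha\,g_{B,b}(N_M(\omega))}{1+2A}. \tag{2}$$

**Theorem 1.** *For every forecaster $q$, matrix $M$, and loss $\ell$ with an $(\alpha,\beta)$-certificate of degree $D$,*
$$L_\ell(h_q)\le\alpha L_\ell(M)+\beta+(2+4A)\,\mathrm{corr}(T_{\ell,M}).$$

*Proof.* Let $x'$ be the position of $i$ within $S_B$ under $M$. Given $(u,C,i,B)$, the count $N_M$ has law $\mathrm{Bin}(D,(x'-1)/B)$. The numerator of (2) thus has conditional mean $\ell(x,b)-\alpha P_{B,b}(x')$.

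Suppose that $y=1$. Removing competitors cannot worsen a position, so
$$P_{B,b}(x')\le\ell(x',b)\le\ell(\mathrm{pos}_M(u,C,i),b).$$
The numerator therefore has mean at least $L_\ell(h_q)-\alpha L_\ell(M)$.

Suppose that $y=-1$. Given $(u,C)$, each pair $(x,B)$ with $x\le B$ has probability $q_B-q_{B+1}$, which does not depend on $x$. Hence, given $B$, the item $i$ is uniform on $S_B$, and each of $x$ and $x'$ is uniform on $[B]$. By (1), the numerator has mean at most $\beta$.

The difference between these two means equals $(2+4A)\,\mathrm{corr}(T_{\ell,M})$. □

## 4 Certificates for Ranking Metrics

We now construct certificates whose quality is independent of $B$ and $b$. The tools are classical ones from one-sided approximation, namely Jackson-type kernels and Gaussian quadrature.

**Lemma 2.** *There is an absolute constant $c$ such that, for all $1\le k<B$, some polynomial $p$ of degree at most $D$ satisfies $p(x)\ge[\![x\le k]\!]$ on $[B]$ and*
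$$\sum_{x=1}^Bp(x)\le k+c\min\left(\frac BD,\ \frac{k(B-k)}{D^2}\right).$$

*Proof.* Let $Q=\lfloor D/3\rfloor+1$. On the circle, with $|\theta|$ denoting distance to $0$, define
$$F(\theta)=\left(\frac{\sin(Q\theta/2)}{Q\sin(\theta/2)}\right)^2,\qquad H(\theta)=F\Big(\theta-\frac\pi{2Q}\Big)+F\Big(\theta+\frac\pi{2Q}\Big).$$
Then $H$ is an even trigonometric polynomial of degree at most $Q-1$. Its two numerators sum to $1$, and $F(\theta)\le\min(1,\pi^2/(Q|\theta|)^2)$. Hence
$$(1+Q|\theta|)^{-2}\le H(\theta)\le O\big((1+Q|\theta|)^{-2}\big).$$
The probability density $K=H^3/\int H^3$ therefore has mass at most $c_1(1+Q\phi)^{-5}$ on $\{|\theta|\ge\phi\}$, for an absolute constant $c_1$.

Choose $\theta_*\in(0,\pi)$ with $\sin^2(\theta_*/2)=k/B$, and let $\chi(\theta)=[\![|\theta|\le\theta_*]\!]$. Put
$$\tilde p(\theta)=(K*\chi)(\theta)+c_1H(\theta-\theta_*)^2+c_1H(\theta+\theta_*)^2.$$
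For $\theta\in[0,\pi]$, the nearest jump of $\chi$ is at distance $\phi=|\theta-\theta_*|$. It follows that
$$0\le\tilde p(\theta)-\chi(\theta)\le O\big((1+Q\phi)^{-4}\big). \tag{3}$$
The function $\tilde p$ is even and has degree at most $D$. Substituting $\sin^2(\theta/2)=(x-\frac12)/B$ turns it into a polynomial $p(x)$ of degree at most $D$ that dominates $[\![x\le k]\!]$ on $[B]$.

Let $v=|x-k-\frac12|\ge\frac12$ and $\kappa=k(B-k)\ge B/2$. The mean value theorem gives $v\le B\phi/2$. Taylor's theorem gives
$$v\le\sqrt\kappa\,\phi+B\phi^2/4\le\sqrt\kappa\,\phi+\kappa\phi^2/2.$$
This forces $\sqrt\kappa\,\phi\ge0.4$, and hence $v\le3\kappa\phi^2$. Thus the error in (3) is $O(\min(1,\lambda^2/v^2))$ both for $\lambda=B/Q$ and for $\lambda=\kappa/Q^2$. Each positive half-integer $v$ occurs at most twice, so the errors sum to $O(\lambda)$. □

For top-1 error we can obtain explicit constants. Let $K_D=\lfloor(D+2)^2/4\rfloor$.

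**Lemma 3.** *For each integer $N\ge0$, some polynomial $R_N$ of degree at most $D$ satisfies $R_N(v)\le[\![v>0]\!]$ on $\{0,\dots,N\}$ and $\sum_{v=0}^NR_N(v)\ge(1-1/K_D)N$.*

*Proof.* For $D=2j$, take the Gauss–Radau rule on $[0,1]$, with node $0$ and $j$ interior nodes. For $D=2j+1$, take the Gauss–Lobatto rule, with nodes $0$, $1$, and $j$ interior nodes. These rules are exact in degree $D$. Their weights at $0$ are $1/(j+1)^2$ and $1/((j+1)(j+2))$, respectively [2], which is $1/K_D$ in both cases.

Let $p^*(z)=\prod_a(1-z/z_a)^2$, where $z_a$ runs over the interior nodes, with an extra factor $1-z$ if $D$ is odd. Then $p^*\ge0$ on $[0,1]$, $p^*\ge1$ on $(-\infty,0]$, and $\int_0^1p^*=1/K_D$.

For $N\ge1$, put $p(v)=N\int_{(v-1)/N}^{v/N}p^*$. This polynomial has degree at most $D$ and satisfies $p(0)\ge1$. Its values on $[N]$ are nonnegative and sum to $N/K_D$. Take $R_N=1-p/p(0)$, and $R_0=0$. □

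**Theorem 2.** *The following certificates of degree $D$ exist.*

*(a) Every positional loss has a $(1,c/D)$-certificate.*

*(b) If $D^2\ge2ck$, the recall@$k$ loss has a $(1+2ck/D^2,\,0)$-certificate.*

*(c) The top-1, reciprocal rank, and NDCG losses have $(K_D/(K_D-1),\,0)$-certificates.*

*Proof.* On $[B]$, write $\ell(x,b)=\ell(1,b)+\sum_{k<B}w_k[\![x>k]\!]$, where the $w_k$ are nonnegative and sum to at most $1$. Replacing each indicator by the corresponding $1-p$ from Lemma 2 proves (a).

For (b), take $P=0$ if $B\le k$. Otherwise take $P=1-p$, whose sum over $[B]$ is at least $(1-ck/D^2)(B-k)$.

Each loss in (c) has the form $1-\mathbb E\zeta^{x-1}$ for a random $\zeta\in[0,1]$. For top-1, take $\zeta=0$, and for reciprocal rank, take $\zeta$ uniform. For NDCG, note that $1/\ln(1+x)=\int_0^\infty(1+x)^{-s}ds$. Each integrand is a positive mixture of decreasing exponentials in $x$, and the gain equals $1$ at $x=1$.

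Now consider the item at position $x$ in a list of length $B$. Draw $\zeta$, and keep each other item independently with probability $1-\zeta$. Suppose that $N$ items are kept, of which $v$ are ahead of the given item. Then $\ell(x,b)=\Pr[v>0]$, so $P(x)=\mathbb E R_N(v)$ is at most $\ell(x,b)$.

The law of $N$ does not depend on $x$. Given $N$, the variable $v$ is hypergeometric, and its $j$th factorial moment is a polynomial of degree at most $j$ in $x$. Hence $P$ has degree at most $D$. If $x$ is uniform on $[B]$, then given $N$, the variable $v$ is uniform on $\{0,\dots,N\}$. Lemma 3 now gives (1). □

## 5 Algorithms

### 5.1 Derivation

Fix a rational $\eta\in(0,1)$ and put $\gamma=\eta/(2+4A)$. By Theorem 1, it suffices to find a forecaster for which every relevant test (2) has correlation at most $\gamma$. We do not have to find a violated test of that form, because any test with noticeable correlation lets us improve the forecaster.

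**Definition 2 (Auditor).** A $\gamma_0$-auditor for a family $\mathcal T$ of tests draws labeled records and returns a test. Whenever some member of $\mathcal T$ has correlation above $\gamma$, the returned test must have correlation at least $3\gamma_0$ with probability at least $\gamma_0$.

**Algorithm 1** Fitting a forecaster with a $\gamma_0$-auditor and confidence parameter $\delta\le1/2$.

1. Let $q(\cdot\mid u,C)$ be uniform, and set $R=\lfloor4\ln n/\gamma_0^2\rfloor+1$. Repeat steps 2–5 at most $R$ times, and then return $h_q$.
2. Call the auditor $\lceil\ln(2R/\delta)/\gamma_0\rceil$ times, each time on fresh records.
3. Using fresh records, estimate the correlations of all returned tests to within $\gamma_0$, with total failure probability at most $\delta/(2R)$.
4. If no estimate reaches $2\gamma_0$, return $h_q$. Otherwise let $T$ be the test with the largest estimate.
5. Let $G(u,C,i)$ be $\mathbb E[T(\omega)\mid u,C,i]$, rounded toward zero to a multiple of $\gamma_0/2$. Multiply $q(i\mid u,C)$ by $1+\gamma_0G(u,C,i)/2$ and normalize over $C$.

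The forecaster is stored as its list of tests. To evaluate it on $(u,C)$, we replay the updates, each of which takes $n^{D+O(1)}$ test evaluations. The rounding in step 5 keeps all numbers of polynomial bit length.

It remains to audit low-rank matrices. If the item factors were known, a user's preferences could be summarized by $r+1$ comparisons, as in sample compression [18]. We know neither the factors nor the right comparisons, so we guess the comparisons. All users who correctly guess the same list are then served by the same unknown function of $\bar\omega$. Finding that function, together with the users it serves, is a rank-one problem with a semidefinite relaxation.

Set
$$\rho=r+1,\qquad\tau=\lceil8\rho/\gamma\rceil,\qquad p_0=(2\tau D+1)^{-\rho},\qquad\gamma_0=p_0\gamma/16.$$
The *pairs* of a record are the $2D$ ordered pairs $(i,J_j)$ and $(J_j,i)$. The pair $(1,1)$ serves as a blank.

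**Algorithm 2** Auditing matrices of rank at most $r$.

1. Draw $d_1=\lceil4m\tau/\gamma\rceil$ records.
2. For each user $u$ with at least $\tau$ records, list the pairs of the first $\tau$, together with one blank. Form the *signature* $s(u)$ by drawing $\rho$ entries from this list independently and uniformly. Give all other users a blank signature.
3. Draw $d_2=C_0(m+n^{2\rho+D+4})$ new labeled records, where $C_0$ is a sufficiently large constant depending on $\gamma_0$.
4. Find unit vectors $X_u$ and $Y_{s,\bar\omega}$ that maximize the empirical correlation of $T(u,\bar\omega)=\langle X_u,Y_{s(u),\bar\omega}\rangle$ to within $\gamma_0/2$. Return $T$.

Step 4 is a semidefinite program. Neither algorithm takes a loss function as input.

### 5.2 Analysis

**Lemma 4.** *Given a $\gamma_0$-auditor for $\mathcal T$, with probability at least $1-\delta$ Algorithm 1 returns $h_q$ for a forecaster under which every test in $\mathcal T$ has correlation at most $\gamma$.*

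*Proof.* By a union bound, with probability at least $1-\delta$ two things hold in every round. All estimates are accurate, and if some test in $\mathcal T$ has correlation above $\gamma$, then some call to the auditor succeeds. On this event, stopping in step 4 is correct, and every update uses a test with correlation at least $\gamma_0$.

Consider the potential $\mathbb E_{\mathcal D}[-\ln q(i\mid u,C)]$. It is nonnegative and initially at most $\ln n$. Given $(u,C,i)$, the record is independent of $y$. So the means of $G$ on real and simulated choices differ by at least $2\gamma_0$ before rounding, and by at least $\gamma_0$ afterwards.

Put $\lambda=\gamma_0/2$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, an update lowers the potential by
$$\mathbb E_{\mathcal D}\ln(1+\lambda G)-\mathbb E_{u,C}\ln\big(1+\lambda\,\mathbb E_{i\sim q}G\big)\ge\lambda\gamma_0-\lambda^2=\gamma_0^2/4.$$
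There are therefore fewer than $R$ updates, and the algorithm stops in step 4. □

**Lemma 5.** *Algorithm 2 is a $\gamma_0$-auditor for the family of all tests (2), taken over all losses, all certificates as in Lemma 1, and all matrices of rank at most $r$.*

*Proof.* Suppose that $\mathrm{corr}(T_{\ell,M})>\gamma$. Subtracting a small multiple of $i$ from column $i$ removes ties without changing the ranker. We may thus assume that $M=UV^T$, with factors in $\mathbb R^\rho$ and no ties within a row.

For a collection $s$ of pairs, let $a(s)$ be the minimum-norm solution of
$$\langle a,V_j-V_{j'}\rangle\ge1\qquad\text{for all }(j,j')\in s\text{ with }j\ne j', \tag{4}$$
or $0$ if there is no solution. A solution of minimum norm is a nonnegative combination of the normals of its tight constraints. By Carathéodory's theorem, at most $\rho$ of these are needed, and the optimality conditions show that they alone determine the same solution. We call such a subcollection a *basis*.

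Let $T_a(\bar\omega)$ be the test (2) with $N_M$ replaced by $\#\{j:\langle a,V_{J_j}-V_i\rangle>0\}$. Put $\psi_u(a)=\mathbb E[yT_a(\bar\omega)\mid u]$, and let $\mu_u$ be the probability of user $u$. Then $\sum_u\mu_u|\psi_u(U_u)|>\gamma$.

*Compression.* Take $\tau$ independent records of user $u$. Let $a^*$ be the minimum-norm solution of (4) for those of their pairs $(j,j')$ that satisfy $M_{u,j}>M_{u,j'}$. It exists because a multiple of $U_u$ is feasible.

Among $\tau+1$ records, at most $\rho$ are needed to supply a basis, and deleting any other record leaves the solution unchanged. By exchangeability, $a^*$ agrees with $U_u$ on all comparisons in a new record with probability at least $1-\rho/(\tau+1)$. Therefore
$$\mathbb E|\psi_u(a^*)|\ge|\psi_u(U_u)|-\frac{2\rho}{\tau+1}\ge|\psi_u(U_u)|-\frac\gamma4.$$
Given the $\tau$ records, the signature is a basis padded with blanks with probability at least $p_0$. In that case $a(s(u))=a^*$.

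*Rare users.* The expected total probability of the users with fewer than $\tau$ records is
$$\sum_u\sum_{j<\tau}\mu_u\Pr[\mathrm{Bin}(d_1,\mu_u)=j]=\sum_u\sum_{j<\tau}\frac{j+1}{d_1+1}\Pr[\mathrm{Bin}(d_1+1,\mu_u)=j+1]\le\frac{m\tau}{d_1+1}\le\frac\gamma4.$$
Let $\Psi=\sum_u\mu_u|\psi_u(a(s(u)))|$. Condition on the sequence of users drawn in step 1, and apply the compression bound to each user with at least $\tau$ records. All terms of $\Psi$ are nonnegative, so
$$\mathbb E\Psi\ge p_0(\gamma-\gamma/4-\gamma/4)=8\gamma_0.$$
Since $\Psi\le1$, we have $\Psi\ge4\gamma_0$ with probability at least $4\gamma_0$.

*Rank one.* Fix the signatures. The test
$$\mathrm{sign}\big(\psi_u(a(s(u)))\big)\cdot T_{a(s(u))}(\bar\omega)$$
has correlation $\Psi$, where we take $\mathrm{sign}(0)=1$. It is a sign depending on $u$, times a $[-1,1]$-valued function of $(s(u),\bar\omega)$. Hence it is feasible in step 4.

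The program has $N\le m+n^{2\rho+D+4}$ vectors. By Grothendieck's inequality, the maximum of a bilinear form over unit vectors is at most twice its maximum over signs. There are $2^N$ sign assignments, so the class in step 4 has $\mathcal R=O(\sqrt{Nd_2})$, as in [21]. For large $C_0$, with probability at least $1/2$ all its empirical correlations are accurate to within $\gamma_0/4$. Altogether, the returned test has correlation at least $3\gamma_0$ with probability at least $2\gamma_0$. □

**Theorem 3 (Main result).** *Fix integers $r,D\ge1$ and $\eta>0$. For any distribution $\mathcal D$, Algorithms 1 and 2 use*
$$O\big((m+n^{2r+D+6})\log^2(n/\delta)\big)$$
*samples and time polynomial in this quantity, with constants depending on $r$, $D$ and $\eta$. With probability at least $1-\delta$, they return a local ranker $h$ that satisfies all of the following, for every matrix $M$ of rank at most $r$.*

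*(a) For every positional loss, $L_\ell(h)\le L_\ell(M)+c/D+\eta$.*

*(b) For recall@$k$ with $2ck\le D^2$, $L_\ell(h)\le(1+2ck/D^2)L_\ell(M)+\eta$.*

*(c) For top-1, reciprocal rank, and NDCG, $L_\ell(h)\le\frac{K_D}{K_D-1}L_\ell(M)+\eta$.*

*Proof.* By Lemmas 4 and 5, every test (2) with $M$ of rank at most $r$ has correlation at most $\gamma$. Theorems 1 and 2 then give the inequalities. Since $\gamma_0$ is constant, there are $O(\log n)$ rounds, each with $O(\log(n/\delta))$ auditor calls and validation samples. □

Taking $D=\lceil2c/\epsilon\rceil$ and $\eta=\epsilon/2$ gives the approximation scheme stated in the abstract. The ratios in (c), for $D=1,2,3,4,\dots$, are $2,\frac43,\frac65,\frac98,\dots$.

### 5.3 A Sharper Auditor for One User

For one user and one given loss, we can lower the exponent to $(D+1)/2$. Let $t=D+1$, and identify $z\in[n]^t$ with the set $\{(1,z_1),\dots,(t,z_t)\}$. Consider unit vectors $v_S$, indexed by the sets $S\subseteq[t]\times[n]$ of size at most $t$, such that $\langle v_S,v_{S'}\rangle$ depends only on the symmetric difference of $S$ and $S'$. Let $\mathcal W_t$ be the class of all resulting functions $W(z)=\langle v_z,v_\emptyset\rangle$.

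We can optimize over $\mathcal W_t$ by semidefinite programming. The class is convex and closed under negation, and it contains all products $\prod_jf_j(z_j)$ of signs. It therefore contains all such products with $|f_j|\le1$.

The use of this relaxation for learning follows Barak and Moitra [4]. The next proof adapts arguments for refuting semirandom XOR [1, 13].

**Lemma 6.** *For fixed $t\ge2$, all $d\ge n$, and all $\lambda\in(0,1)$, the class $\mathcal W_t$ has $\mathcal R=O(\lambda d+n^{t/2}\lambda^{-3}\log^2n)$.*

*Proof.* We begin with a matrix estimate. Let $X_s$ be independent, centered, symmetric $N\times N$ matrices. Suppose that their entries are bounded in absolute value by those of fixed symmetric matrices $Y_s$. Suppose also that each $Y_s$ has row sums at most $H$, and that the entries of $\sum_sY_s$ total at most $E$. Then, with the supremum taken over unit vectors,
$$\mathbb E\sup_v\sum_{s,a,a'}(X_s)_{a,a'}\langle v_a,v_{a'}\rangle\le6\sqrt{HNE\ln(2N)}. \tag{5}$$

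To prove this, let $\Delta_s$ be the diagonal matrix of the row sums of $Y_s$. Put $\Gamma=\sum_s\Delta_s+(E/N)I$ and $Z_s=\Gamma^{-1/2}X_s\Gamma^{-1/2}$. The supremum is at most $\mathrm{tr}(\Gamma)\|\sum_sZ_s\|\le2E\|\sum_sZ_s\|$. Cauchy–Schwarz gives $X_s^2\preceq H\Delta_s$, and so $\sum_sZ_s^2\preceq(HN/E)I$. Now (5) follows from symmetrization and the matrix Khintchine inequality $\mathbb E_\sigma\|\sum\sigma_sZ_s\|\le(2\ln(2N)\|\sum Z_s^2\|)^{1/2}$ [22].

Suppose that every $z_e$ splits into two nonempty sets from a family of $N$ sets. Applying (5) with one matrix per point, $H=1$, and $E=2d$ gives the bound $O(\sqrt{Nd\log n})$. For even $t$, take $N=2n^{t/2}$, and we are done.

For odd $t$, write $z_e=(a_e,a'_e,w_e)$, where $w_e$ is one coordinate and the other two parts have equal length. Put $L=\lambda^{-2}\log n$. At most $d/L$ values of $(a_e,w_e)$ occur more than $L$ times. The points with these values split using $N\le d/L+n^{(t-1)/2}$ sets, so their contribution is within the claimed bound. The same holds for $(a'_e,w_e)$. Remove both kinds of points.

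Partition the remaining points into at most $2n$ buckets, each of size at most $2d/n$, with $w_e$ constant in each bucket. Cauchy–Schwarz gives
$$\Big(\sum_e\sigma_eW(z_e)\Big)^2\le2n\Big(d+\sum_{\text{buckets}}\ \sum_{e\ne f}\sigma_e\sigma_f\langle v_{a_e\cup a'_f},v_{a_f\cup a'_e}\rangle\Big).$$
Here we exchanged $a'_e$ and $a'_f$, which preserves the symmetric difference. Apply (5) with one matrix per bucket, $H=L^2$, $N=n^{t-1}$, and $E=2d^2/n$. The expected supremum of the square is $O(Ldn^{t/2}\sqrt{\log n})$. Taking square roots and using the AM–GM inequality completes the proof. □

**Theorem 4.** *Let $m=1$, and fix $D$ and $\eta$. Suppose that a given loss $\ell$ has an $(\alpha,\beta)$-certificate of degree $D$. A polynomial-time algorithm using $n^{(D+1)/2}\,\mathrm{polylog}(n/\delta)$ samples returns, with probability at least $1-\delta$, a local ranker with $L_\ell(h)\le\alpha\min_ML_\ell(M)+\beta+\eta$.*

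*Proof.* We may assume that $\ell$ is rational, since rounding it up changes $\beta$ and all losses by an arbitrarily small amount. We find the functions $g_{B,b}$ of Lemma 1 by linear programming. By Lemma 4 and Theorem 1, it remains to audit the tests $T_{\ell,M}$ for this certificate.

Newton's formula gives $g_{B,b}(N)=2^DA\sum_{j=0}^Dc_j(B,b)\binom Nj$, with known coefficients $|c_j|\le1$. Moreover, $\binom{N_M}{j}$ is the sum of all products of $j$ of the $D$ comparison indicators.

Write positions under $M$ with $\Lambda=\lceil\log_2n\rceil$ bits. Item $i'$ precedes item $i$ exactly when, at some bit, their prefixes agree, $i'$ has a $0$, and $i$ has a $1$. Assign independent random signs to prefixes. The indicator that two prefixes agree is then the expected product of their signs. So each comparison indicator is $\Lambda$ times an average of products $f(i)f'(i')$ with $|f|,|f'|\le1$.

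It follows that $T_{\ell,M}$ is a nonnegative combination, of total weight at most $(4\Lambda)^D$, of the test $\ell(x,b)$ and tests of the form
$$c_j(B,b)\,W(i,J_1,\dots,J_D),\qquad 0\le j\le D,\quad W\in\mathcal W_{D+1}.$$
Put $\gamma_0=\gamma/(4(4\Lambda)^D)$. If $\mathrm{corr}(T_{\ell,M})>\gamma$, then one of these $D+2$ classes contains a test with correlation at least $4\gamma_0$.

The auditor picks a class at random and maximizes empirical correlation over it. Apply Lemma 6 with $\lambda$ a small multiple of $\gamma_0$. With $n^{(D+1)/2}\,\mathrm{polylog}\,n$ records, the result has correlation at least $3\gamma_0$ with probability at least $1/(2D+4)\ge\gamma_0$. □

In particular, for one user and candidate sets of any size, $\tilde O(n)$ samples give ratio $2$ for top-1, reciprocal rank, or NDCG, up to any fixed additive error. A loss that is a polynomial of degree $D$ in the position is its own $(1,0)$-certificate. Local AUC is the case $D=1$.

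## 6 Lower Bounds

We now show that the growth of these exponents is necessary under a standard average-case assumption. Deriving sample lower bounds from random constraints follows Daniely et al. [6].

A $t$-XOR equation consists of a uniform tuple $a\in[N]^t$ and a sign. In the *random* case, the sign is uniform. In the *planted* case, it equals $\prod_j\xi_{j,a_j}$ with probability $3/4$, independently for each equation, where $\xi\in\{\pm1\}^{t\times N}$ is a hidden uniform assignment.

**Assumption (Noisy XOR).** For every fixed $t\ge3$ and $\nu>0$, no randomized polynomial-time algorithm distinguishes the two cases with advantage $1/3$ from $N^{t/2-\nu}$ equations.

This is the $t$-partite form of the sparse noisy parity assumption, which goes back to Feige [8] and Alekhnovich [3]. Sum-of-squares lower bounds support this threshold [17]. Part (b) below has a counterpart in the work of Yu [23], who showed that a degree parameter governs the refutation of random ordering constraints.

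**Theorem 5.** *Assume that noisy XOR is hard. Let $m=1$ and $\nu>0$, and consider polynomial-time learners that may return any local ranker and must succeed with probability $2/3$ on every distribution.*

*(a) Let $k\ge4$ be even. No learner achieves $L_\ell(h)\le\min_ML_\ell(M)+1/(16k)$ for recall@$k$ with $n^{k/2-\nu}$ samples, even when all candidate sets have size $2k$.*

*(b) Fix $b$, and suppose that the polynomial interpolating $\ell(\cdot,b)$ on $[b]$ has degree $g\ge2$. There is a constant $\epsilon>0$ such that no learner achieves $L_\ell(h)\le\min_ML_\ell(M)+\epsilon$ with $n^{(g+1)/2-\nu}$ samples on candidate sets of size $b$.*

*Proof.* Let $t=k$ in (a) and $t=g+1$ in (b). Create $2tN$ *literal* items $(j,a,s)$, where $j\in[t]$, $a\in[N]$ and $s=\pm1$. Call a literal true if its value $s\xi_{j,a}$ is $1$.

Given an equation, draw uniform signs $s_1,\dots,s_t$ and put the literals $(j,a_j,s_j)$ in the candidate set. Let $y$ be the sign of the equation times $\prod_js_j$. In the random case, $y$ is uniform and independent of the set. In the planted case, for every $\xi$, the values $v_1,\dots,v_t$ of these literals are independent uniform signs, and the conditional mean of $y$ given the set is $\frac12\prod_jv_j$.

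(a) Add $k$ fixed *pivot* items to every set. Choose pivot $j$ with probability $(1+(-1)^jy)/(2k)$, and each literal with probability $1/(2k)$. In the random case, the choice is uniform, so every ranker has loss $1/2$.

In the planted case, rank the true literals first, then the pivots in order, and then the false literals. If the set contains $w$ true literals, then $\prod_jv_j=(-1)^w$, and pivot $j$ is missed exactly when $j>k-w$. Since $\sum_{j=k-w+1}^k(-1)^j=[\![w\text{ is odd}]\!]$, this ranking has loss
$$\frac12+\frac{\mathbb E\big[y\,[\![w\text{ is odd}]\!]\big]}{2k}=\frac12-\frac1{8k}.$$

(b) Add $b-t$ fixed items that are never chosen. Because the degree is exactly $g$, the finite difference
$$\Delta=\sum_{w=0}^g(-1)^{g-w}\binom gw\ell(1+w,b)$$
is nonzero. Let $y'=y\,\mathrm{sign}(\Delta)$. Choose the first literal with probability $(1-y')/t$, and each other literal with probability $(1+y'/g)/t$. In the random case, every ranker has loss at least $\bar\ell=\frac1t\sum_{x\le t}\ell(x,b)$.

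In the planted case, rank five groups in this order: false literals with $j=1$, true literals with $j>1$, true literals with $j=1$, false literals with $j>1$, and the added items. The position $X$ of the first literal is $1$ if it is false. Otherwise it is $1+w$, where $w$ counts the other true literals in the set. Hence $\mathbb E[y'\ell(X,b)]=2^{-t-1}|\Delta|$. The losses of the $t$ literals always sum to $t\bar\ell$, and $\mathbb Ey'=0$. So this ranking has loss
$$\bar\ell-\frac1g\,\mathbb E[y'\ell(X,b)]=\bar\ell-\frac{|\Delta|}{2^{t+1}g}.$$
Let $\epsilon$ be half of this gap.

In both parts, $n=\Theta(N)$, and the permitted excess loss is half of a constant gap. Run the learner, and estimate the loss of its ranker on a constant number of fresh samples. This distinguishes the two cases with advantage above $1/3$ from $O(N^{t/2-\nu})$ equations, contradicting the assumption. □

Taking $k=\Theta(1/\epsilon)$ in (a) shows that the guarantee of Theorem 3(a) with excess loss $\epsilon$ requires $n^{\Omega(1/\epsilon)}$ samples. Thus, for each fixed rank, our exponent is conditionally optimal up to a constant factor.

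Part (b) matches Theorem 4. For one user and a fixed set size, $(g+1)/2$ is the exact sample exponent for efficiently reaching every fixed accuracy in a loss of degree $g\ge2$. For $g=1$, Theorem 4 gives exponent $1$, which is plainly necessary, since $n/b$ disjoint candidate sets can carry independent preferences. Up to affine rescaling, local AUC is therefore the only nonconstant positional loss for which nearly linear samples suffice, under the assumption.

## 7 Conclusion

We showed that, at fixed rank and accuracy, one efficiently learned local ranker can compete with all low-rank score matrices in all positional metrics, under any distribution of i.i.d. choices. Assuming that noisy XOR is hard, the exponent's dependence on the accuracy is optimal, and for one user and a fixed set size, the degree of a metric determines its sample cost.

Our constants are large, and we make no claim of practical efficiency. Two gaps remain. For top-1 error alone, with one user and excess loss $\epsilon$, Theorem 4 gives exponent $O(1/\sqrt\epsilon)$, while the proof of Theorem 5(b) gives only $\Omega(\log(1/\epsilon))$. We also do not know whether the rank must appear in the exponent of Theorem 3.
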